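\documentclass[11pt,a4paper]{article}
\usepackage{natbib,amsmath,amssymb,times}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}[1][Proof]{\par\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\par\medskip}
\numberwithin{equation}{section}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cE}{\mathcal E}
\newcommand{\cC}{\mathcal C}
\newcommand{\cM}{\mathcal M}
\newcommand{\bt}{\mathbf t}
\newcommand{\ii}{\mathrm i}

\begin{document}

\title{On a Worst-Case $\log\log n$ Threshold for Consistency in Stochastic Differential Equations with Exponential Family Random Effects}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\citet{MB16} studied $n$ independent stochastic differential equations ($SDE$'s) whose drift is linear in a Gaussian random effect. For unequal initial values and observation times they obtained weak consistency of the maximum likelihood estimator ($MLE$), using linear growth in $n$ of the Kullback-Leibler divergence between parameter values.

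We find the order to which this growth requirement can be lowered in the worst case over drifts and designs. Let the random effects come from an exponential family, with a compact parameter set in the interior of the natural parameter space. Then the $MLE$ is strongly consistent once the summed squared Hellinger distances from the true value exceed a dimension-dependent multiple of $\log\log n$, uniformly outside each neighbourhood of that value. No estimator can improve this order. We construct a smooth bounded drift, nonlinear in one Gaussian random effect, and a design with observation times tending to zero, such that a smaller multiple of $\log\log n$ is attained at every point of a segment of parameters, yet each estimator is inconsistent at almost every point of the segment. In a second example of this kind a strongly consistent estimator exists, but the $MLE$ of the mean converges almost surely to $1$ whenever the true mean is less than $1$.
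\end{abstract}

\section{Introduction}
\label{sec:intro}

\citet{DGS13} and \citet{MB16} work with the system
\begin{equation}
dX_i(t)=b(X_i(t),\phi_i)dt+\sigma(X_i(t))dW_i(t),\qquad X_i(0)=x^i,\quad i=1,\ldots,n,
\label{eq:sde}
\end{equation}
in which the $i$-th path is observed on $[0,T_i]$. The coefficients $b,\sigma$ and the design $(x^i,T_i)_{i\geq1}$ are known, and the $W_i$ are independent Brownian motions. The unobserved effects $\phi_i\in\mathbb R^d$ are independent of the $W_i$, and are independent and identically distributed ($iid$) with law $g(\varphi,\theta)d\nu(\varphi)$. The aim is to estimate $\theta\in\Omega$.

Both papers formulate (\ref{eq:sde}) for a general drift, and analyse the $MLE$ when the drift is linear in a Gaussian effect. \citet{MB16} obtain strong consistency in the $iid$ set-up. For convergent non-$iid$ designs they obtain weak consistency from a theorem of \citet{Hoadley71}, which needs the summed Kullback-Leibler divergences to grow linearly in $n$. We ask how slowly the parameter values may separate before consistency is lost. Our assumptions are the following.
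\begin{itemize}
\item[(A1)] $\Omega$ is a compact subset of a Euclidean space, and
\[
g(\varphi,\theta)=\exp\left\{\eta(\theta)^T\bt(\varphi)-A(\eta(\theta))\right\},\qquad A(\eta)=\log\int e^{\eta^T\bt}d\nu,
\]
where $\bt:\mathbb R^d\to\mathbb R^p$ is measurable and $\eta$ maps $\Omega$ continuously into the interior of $\{A<\infty\}$.
\item[(A2)] The pairs $(\phi_i,X_i)$ are independent. The conditional law of $X_i$ given $\phi_i$ does not involve $\theta$, but may depend on $i$ in any way.
\end{itemize}
Assumption (A1) covers Gaussian effects with unknown mean and nonsingular covariance; for $N(\mu,\omega^2)$ we have $p=2$. Assumption (A2) holds for (\ref{eq:sde}) under any design, as soon as the equations have unique strong solutions. It also allows discrete observation and measurement error with a known law. In the terminology of \citet{Sundberg74}, the $X_i$ are incomplete data from an exponential family.

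Let $P_{i,\theta}$ be the law of $X_i$, let $P_\theta=\bigotimes_iP_{i,\theta}$, and let $\theta_0$ be the true value. The log-likelihood ratio is
\begin{equation}
\ell_n(\theta)=\sum_{i=1}^n\log\Lambda_i(\theta),\qquad
\Lambda_i(\theta)=E_{\theta_0}\left[\frac{g(\phi_i,\theta)}{g(\phi_i,\theta_0)}\,\Big|\,X_i\right],
\label{eq:lik}
\end{equation}
computed with a regular conditional distribution. The $MLE$ $\hat\theta_n$ is any measurable maximizer of $\ell_n$ over $\Omega$. With $h^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$, we measure separation by
\begin{equation}
\cH_n(\theta,\theta')=\sum_{i=1}^nh^2(P_{i,\theta},P_{i,\theta'}),\qquad
\Delta(\theta_0)=\inf_{\epsilon>0}\ \liminf_{n\to\infty}\ \inf_{\theta\in\Omega:\,\|\theta-\theta_0\|\geq\epsilon}\frac{\cH_n(\theta_0,\theta)}{\log\log n}.
\label{eq:sep}
\end{equation}
By the theorem of \citet{Kakutani48}, two product measures with equivalent factors are equivalent if the squared Hellinger distances between the factors are summable, and are singular otherwise. So $\cH_n(\theta_0,\theta)\to\infty$ is necessary for an estimator to be consistent at two distinct points $\theta_0$ and $\theta$.

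Under (A1) and (A2), we prove that $\Delta(\theta_0)>1440p^2$ implies strong consistency of the $MLE$ (Theorem \ref{thm:main}). We then show by three examples, all with a scalar Gaussian effect, $\sigma\equiv1$ and $T_i\to0$, that the order $\log\log n$ cannot be reduced.
\begin{itemize}
\item[(i)] For a smooth bounded drift, $\Delta\geq1/80$ on a segment of $\Omega$, but every estimator is inconsistent at almost every point of that segment (Theorem \ref{thm:none}).
\item[(ii)] For another such drift, any two parameter values separate at least at the order $\log\log n$ and a strongly consistent estimator exists, but $\hat\mu_n\to1$ almost surely whenever $\mu_0<1$ (Theorem \ref{thm:wrong}).
\item[(iii)] For the linear drift $b(x,\varphi)=\varphi$, at a boundary point of a non-convex $\Omega$, separation of this order gives weak but not strong consistency (Theorem \ref{thm:linear}).
\end{itemize}

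Later work on (\ref{eq:sde}) is reviewed by \citet{Delattre20}. In particular, \citet{GSD17} treat non-$iid$ systems under conditions of Ibragimov--Has'minskii type. The closest result to Theorem \ref{thm:main} that we know is due to \citet{GvH13}. For $iid$ data they bound the maximized log-likelihood ratio by a multiple of $\log\log n$, assuming a local bracketing entropy bound for Hellinger balls. Such a bound has to be verified model by model, while the global covering of a parametric family, as in \citet{vdG00}, costs $\log n$. Theorem \ref{thm:main} assumes nothing about entropy or Fisher information, allows non-$iid$ data, and is uniform over the conditional laws in (A2).

On the negative side, the examples contrast with linear regression, where divergence of the information already gives strong consistency \citep{LRW79}; see \citet{Wu81} for nonlinear regression. It is known that pairwise singular measures need not admit a consistent estimator \citep{MPW83}, and that an $MLE$ can converge to one point regardless of the truth \citep{Ferguson82}. What we add is that both phenomena occur in smooth Gaussian mixed-effects $SDE$'s, at the largest order of separation that Theorem \ref{thm:main} leaves open.

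Section \ref{sec:upper} proves the consistency theorem, Section \ref{sec:lower} gives the examples, and Section \ref{sec:conclusion} concludes. Two technical proofs are in the Appendix. We write $\|\cdot\|$ for the Euclidean norm, $|\cdot|_1$ and $|\cdot|_\infty$ for the sum and maximum norms, $\ii$ for the imaginary unit, and $c,C$ for positive constants that may change from line to line.

\section{Strong consistency of $MLE$ in the non-$iid$ set-up}
\label{sec:upper}

In this section $P$ and $E$ refer to $\theta_0$. Constants, and the meaning of ``large $N$'', depend only on $\theta_0$ and on the objects in (A1). Replacing $d\nu$ by $g(\cdot,\theta_0)d\nu$ and $\eta$ by $\eta-\eta(\theta_0)$, we may assume that $\nu$ is the true law of $\phi_i$ and that $\eta(\theta_0)=0$. We index all quantities by $\eta\in\cE=\eta(\Omega)$.

Following a standard device \citep{vdG00}, we work with
\[
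f_i(\eta)=\log\frac{1+\Lambda_i(\eta)}2,\qquad F_n=\sum_{i\leq n}f_i,\qquad \kappa_i=-Ef_i,\qquad \cK_n=\sum_{i\leq n}\kappa_i,\qquad \tilde F_n=F_n+\cK_n .
\]
Since $\sqrt{\Lambda_i}\leq(1+\Lambda_i)/2$, we have $\ell_n\leq2F_n$.

\subsection{Sign patterns and polynomial approximation}

We use the following result, Theorem 3 of \citet{Warren68}. Its use for bounding the complexity of parametric classes is familiar from learning theory \citep{GJ95}.

\begin{theorem}[\citet{Warren68}]
\label{thm:warren}
Let $\pi_1,\ldots,\pi_m$ be real polynomials in $p\leq m$ variables, of degree at most $k\geq1$. As $\eta$ ranges over $\mathbb R^p$, the vector $(\mathrm{sign}\,\pi_1(\eta),\ldots,\mathrm{sign}\,\pi_m(\eta))$ takes at most $(4ekm/p)^p$ values in $\{-1,1\}^m$.
\end{theorem}

If zero signs are counted too, the number of values is at most $(8ekm/p)^p$. To see this, choose one point for each sign vector and apply the theorem to the $2m$ polynomials $\pi_j\pm\epsilon$, with $\epsilon>0$ smaller than every nonzero $|\pi_j|$ at the chosen points.

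The next result brings our likelihoods within the scope of Theorem \ref{thm:warren}. It is proved in the Appendix.

\begin{theorem}
\label{thm:approx}
Assume (A1) and (A2). Then each $\Lambda_i$ is almost surely continuous on $\cE$. For large $N$, put $L=\log N$ and $k=\lceil5L\rceil$. There exist an integer $D\leq k^p$, random variables $\varepsilon_i\geq0$ with $E\varepsilon_i^2\leq4N^{-5}$, and a cover of $\cE$ by at most $CL^p$ cubes with the following property. For each cube $\cC$ there are a non-random polynomial map $\psi:\mathbb R^p\to\mathbb R^D$ of degree at most $k$ and random vectors $\xi_i=\xi_i(X_i)\in\mathbb R^D$ such that $\|\xi_i\|\leq N$ and
\[
\|\psi(\eta)\|^2\leq2^p,\qquad |f_i(\eta)-\psi(\eta)^T\xi_i|\leq\varepsilon_i\qquad(\eta\in\cC\cap\cE,\ i\leq N).
\]
\end{theorem}

\subsection{The iterated logarithm bound}

We first bound $\tilde F_n$ at one parameter value. We then show that the points with $\cK_n\leq r$ can be represented, for all $n\leq N$ at once, by a set whose size is polynomial in $r$ and $\log N$.

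\subsubsection{A single parameter value}

Put $s=e^{f_i/2}$, so that $s\geq2^{-1/2}$ and $Es^2=1$. Then $\kappa_i=E(s^2-1-2\log s)$ and $E(s-1)^2=2(1-Es)$. For $s\geq2^{-1/2}$,
\[
(s-1)^2\leq s^2-1-2\log s\leq3(s-1)^2,\qquad \log^2s\leq2(s-1)^2 .
\]
Also $|\sqrt{\Lambda_i}-1|=2|s-1|(s+1)/(\sqrt{\Lambda_i}+1)\leq4|s-1|$. Taking expectations gives
\begin{equation}
Ef_i^2\leq8\kappa_i,\qquad \cH_n(\theta_0,\theta)\leq16\,\cK_n(\eta(\theta)),\qquad Ee^{f_i/2}\leq1-\kappa_i/6 .
\label{eq:elementary}
\end{equation}
In particular, $\cK_n$ is nondecreasing in $n$, and $\exp(F_n/2+\cK_n/6)$ is a nonnegative supermartingale starting from $1$. The maximal inequality gives, for each fixed $\eta$ and $y>0$,
\begin{equation}
P\left(\tilde F_n(\eta)\geq\tfrac23\cK_n(\eta)+y\ \mbox{ for some }n\right)\leq e^{-y/2}.
\label{eq:ville}
\end{equation}

\subsubsection{Grouping the sample sizes}

Fix a large $N$ and a cube $\cC$ from Theorem \ref{thm:approx}. For $n\leq N$ let
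\[
\Gamma_n=N^{-1}I+\sum_{i\leq n}E\xi_i\xi_i^T,\qquad S_n=\sum_{i\leq n}(\xi_i-E\xi_i).
\]
Divide $\{1,\ldots,N\}$ into the runs $J$ on which $\lfloor\log_2\det\Gamma_n\rfloor$ is constant. This grouping by determinant is borrowed from \citet{APS11}. The eigenvalues of $\Gamma_n$ lie in $[N^{-1},2N^3]$, so there are at most $CDL$ runs. Over all cubes there are thus at most $CL^{2p+1}$ pairs $(\cC,J)$.

Write $\Gamma_J=\Gamma_{\max J}$. For $n\in J$, the eigenvalues of $\Gamma_n^{-1}\Gamma_J$ are at least $1$ and have product at most $2$. Hence $\Gamma_J\leq2\Gamma_n$. Define the polynomial map $v(\eta)=\Gamma_J^{1/2}\psi(\eta)$. By Theorem \ref{thm:approx} and (\ref{eq:elementary}), for $\eta\in\cC\cap\cE$ and $n\in J$,
\begin{equation}
\|v(\eta)\|^2\leq2\Big\{\frac{2^p}N+\sum_{i\leq n}\big(2Ef_i^2(\eta)+2E\varepsilon_i^2\big)\Big\}\leq32\,\cK_n(\eta)+1 .
\label{eq:vbound}
\end{equation}

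Let $M=\lceil L^{3p}\rceil$, and consider the event
\begin{equation}
\sum_{i\leq N}(\varepsilon_i+E\varepsilon_i)\leq\tfrac12\quad\mbox{and}\quad
\max_{n\in J}\|\Gamma_J^{-1/2}S_n\|\leq M\ \mbox{ for all }(\cC,J).
\label{eq:good1}
\end{equation}
We have $E\|\Gamma_J^{-1/2}S_{\max J}\|^2\leq D$. By the inequalities of Markov and Doob, (\ref{eq:good1}) fails with probability at most $8N^{-3/2}+CL^{2p+1}D/M^2\leq CL^{-2}$. When it holds,
\begin{equation}
|\tilde F_n(\eta)-\tilde F_n(\eta')|\leq M\|v(\eta)-v(\eta')\|+1\qquad(\eta,\eta'\in\cC\cap\cE,\ n\in J).
\label{eq:osc}
\end{equation}

\subsubsection{Choice of representatives}

Fix $(\cC,J)$ and an integer $r\geq1$. Call $(\eta,n)\in(\cC\cap\cE)\times J$ \emph{admissible} if $\cK_n(\eta)\leq r$. By (\ref{eq:vbound}), $\|v(\eta)\|\leq6r$ for every admissible pair. Classify the admissible pairs by the signs at $\eta$ of the polynomials
\[
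v_a(\eta)-\frac l{MD},\qquad 1\leq a\leq D,\quad l\in\mathbb Z,\quad |l|\leq6rMD .
\]
There are at most $13rMD^2$ of these polynomials. By Theorem \ref{thm:warren}, there are at most $C(krMD^2)^p\leq Cr^pL^{5p^2+p}$ classes. Within a class, each coordinate of $v$ varies by at most $1/(MD)$, so $v$ varies by at most $1/M$ in norm.

From each class choose a pair $(\eta^*,n^*)$ with $n^*$ as large as possible. This choice is non-random. Every $(\eta,n)$ in the class has $n\leq n^*$. Hence, on the event (\ref{eq:good1}), monotonicity of $\cK_n$ and (\ref{eq:osc}) give
\begin{equation}
\cK_n(\eta^*)\leq r,\qquad \tilde F_n(\eta)\leq\tilde F_n(\eta^*)+2 .
\label{eq:rep}
\end{equation}

For a given $r$, the number of representatives over all $(\cC,J)$ is at most $Cr^pL^{5p^2+3p+1}\leq Cr^pL^{9p^2}$. Apply (\ref{eq:ville}) to each of them, with
\[
y_r=2(p+2)\log r+22p^2\log L .
\]
The exceptional probabilities sum to at most $C\sum_rr^{-2}L^{-2p^2}\leq CL^{-2}$.

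Suppose that (\ref{eq:good1}) holds and that none of these exceptions occurs. Given any $\eta\in\cE$ and $n\leq N$, take $r=\lfloor\cK_n(\eta)\rfloor+1$. Then (\ref{eq:rep}) gives $\tilde F_n(\eta)\leq\frac23r+y_r+2$, and so
\begin{align*}
F_n(\eta)&\leq-\tfrac13\cK_n(\eta)+2(p+2)\log\{\cK_n(\eta)+1\}+22p^2\log L+3\\
&\leq-\tfrac14\cK_n(\eta)+22p^2\log L+C .
\end{align*}
By $\ell_n\leq2F_n$ and (\ref{eq:elementary}), it follows that $\ell_n(\theta)\leq-\cH_n(\theta_0,\theta)/32+45p^2\log\log n$ for all $\theta$ and all $N/2<n\leq N$, when $N$ is large. Take $N=2^m$ and sum the failure probabilities $Cm^{-2}$ over $m$. Since $\ell_n(\hat\theta_n)\geq0$, we have proved the following.

\begin{theorem}
\label{thm:main}
Assume (A1) and (A2). There is a constant $C$, not depending on the conditional laws in (A2), such that for every $n_0\geq3$, with $P_{\theta_0}$-probability at least $1-C/\log n_0$,
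\[
\ell_n(\theta)\leq-\frac1{32}\cH_n(\theta_0,\theta)+45p^2\log\log n\qquad\mbox{for all }\theta\in\Omega\mbox{ and all }n\geq n_0 .
\]
Consequently, almost surely $\cH_n(\theta_0,\hat\theta_n)\leq1440p^2\log\log n$ for all large $n$. If $\Delta(\theta_0)>1440p^2$, then $\hat\theta_n\to\theta_0$ almost surely.
\end{theorem}

\begin{corollary}
\label{cor:hoadley}
Assume (A1) and (A2). If $\liminf_nn^{-1}E_{\theta_0}[-\ell_n(\theta)]>0$ for each $\theta\neq\theta_0$, then $\Delta(\theta_0)=\infty$ and the $MLE$ is strongly consistent.
\end{corollary}
\begin{proof}
For $x>0$ we have $-\log x\leq|1-\sqrt x|(2+\log^-x)$. By Jensen's inequality in (\ref{eq:lik}), $E(\log^-\Lambda_i)^2\leq\int(\eta^T\bt-A(\eta))^2d\nu<\infty$. The Cauchy-Schwarz inequality now gives $n^{-1}E[-\ell_n(\theta)]\leq C\{\cH_n(\theta_0,\theta)/n\}^{1/2}$. The functions $\{\cH_n(\theta_0,\cdot)/n\}^{1/2}$ are equicontinuous, because $h(P_{i,\theta},P_{i,\theta'})$ is at most the Hellinger distance between $g(\cdot,\theta)$ and $g(\cdot,\theta')$. By compactness, they are eventually bounded away from zero outside any neighbourhood of $\theta_0$.
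\end{proof}

Thus the Kullback-Leibler condition (4)(i) used by \citet{MB16} gives strong consistency on its own, for any drift covered by (A2).

\section{Inconsistency under separation of order $\log\log n$}
\label{sec:lower}

From now on $\phi_i\sim N(\mu,\omega^2)$, $\theta=(\mu,\omega^2)$ and $\sigma\equiv1$. Except in Section \ref{subsec:linear}, we take
\[
\Omega=[-1,1]\times[\tfrac12,2].
\]

\subsection{Reduction to a Gaussian sequence model}

Let $u_1,u_2,\ldots$ be real $C^\infty$ functions on $\mathbb R$. Suppose that, for some $c_0\geq0$,
\begin{equation}
\sup_j\ \sup_\varphi\ e^{-c_0j^2}|u_j^{(l)}(\varphi)|<\infty\qquad\mbox{for every }l\geq0 .
\label{eq:growth}
\end{equation}
We construct a system (\ref{eq:sde}) that in effect observes each $m_j(\theta)=E_\theta u_j(\phi_1)$ with a standard normal error.

Choose $c_1\geq c_0+1$ so large that $a_j=e^{-c_1j^2}$ satisfies $a_j|u_j|\leq1$ for all $j$. Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $[0.9,1.1]$ and to $0$ outside $[0.8,1.2]$. Define
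\begin{equation}
b(x,\varphi)=\sum_{j\geq1}a_j\,\chi(2^jx)\,u_j(\varphi).
\label{eq:drift}
\end{equation}
The summands have disjoint supports, so $|b|\leq1$. By (\ref{eq:growth}), the series can be differentiated term by term any number of times, and all derivatives of $b$ are bounded. Hence conditions (H1)--(H3) of \citet{MB16} hold, as do (A1) and (A2).

The individuals are arranged in consecutive blocks. Block $j$ has $n_j=\lceil a_j^{-8}\rceil$ members, each with
\begin{equation}
x^i=2^{-j},\qquad T_i=\tau_j=\frac1{n_ja_j^2}\leq a_j^6 .
\label{eq:design}
\end{equation}
So the design lies in $[0,1]^2$ and converges to $(0,0)$.

Let $s_{j,n}$ be the fraction of block $j$ contained in $\{1,\ldots,n\}$, and put
\[
Y_i=X_i(T_i)-x^i,\qquad Z_{j,n}=a_j\sum_{i\leq n,\ i\in\mathrm{block}\ j}Y_i .
\]
Write $Z_j$ for the value of $Z_{j,n}$ once block $j$ is complete. Let $Q_\theta=\bigotimes_iQ_{i,\theta}$ be the law under which the $X_i$ are independent Brownian motions started at $x^i$, with constant drift $a_jm_j(\theta)$ in block $j$. Let $Q_*$ be the corresponding law without drift. On the first $n$ paths, $\log(dQ_\theta/dQ_*)$ equals
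\[
q_n(\theta)=\sum_j\left\{m_j(\theta)Z_{j,n}-\tfrac12s_{j,n}m_j^2(\theta)\right\}.
\]
Under $Q_\theta$, the sequences $(Z_{j,n}-s_{j,n}m_j(\theta))_n$, $j\geq1$, are distributed as independent standard Brownian motions sampled at the times $s_{j,n}\in[0,1]$. The following comparison is proved in the Appendix.

\begin{theorem}
\label{thm:embed}
Under (\ref{eq:growth}), the system defined by (\ref{eq:drift}) and (\ref{eq:design}) has these properties.
\begin{itemize}
\item[(a)] $\log\log n=2\log j+O(1)$ for $n\geq3$ in block $j$.
\item[(b)] $P_\theta$ and $Q_\theta$ are equivalent for each $\theta\in\Omega$.
\item[(c)] $\cH_n(\theta,\theta')^{1/2}\geq\big\{\frac15\sum_js_{j,n}(m_j(\theta)-m_j(\theta'))^2\big\}^{1/2}-C$ for all $n,\theta,\theta'$.
\item[(d)] For each $\theta_0\in\Omega$, $\ \sup_n\sup_{\theta\in\Omega}|\ell_n(\theta)-q_n(\theta)+q_n(\theta_0)|<\infty$ almost surely under $P_{\theta_0}$.
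\end{itemize}
\end{theorem}

We shall choose the $u_j$ so that $q_n$ contains a logarithmically correlated Gaussian field. Let $\zeta_1,\zeta_2,\ldots$ be $iid$ complex variables with independent $N(0,1)$ real and imaginary parts, and put
\[
G_K(y)=\sum_{k\leq K}\frac{\mathrm{Re}(\bar\zeta_ke^{\ii ky})}{\sqrt k},\qquad
R_K(y)=\sum_{k\leq K}\frac{\cos ky}k,\qquad
\cM_K(I)=\int_Ie^{\frac12G_K(y)-\frac18R_K(0)}dy .
\]
The covariance of $G_K(y)$ and $G_K(y')$ is $R_K(y-y')$, and
\begin{equation}
R_K(y)=\log\min\{K,1/|y|\}+O(1)\qquad\mbox{uniformly for }|y|\leq4,\ K\geq1 .
\label{eq:cov}
\end{equation}
To verify (\ref{eq:cov}), use $|1-\cos ky|\leq k|y|$ for $k\leq1/|y|$, and summation by parts for the remaining terms. The next lemma is the elementary $L^2$ case of the multiplicative chaos of \citet{Kahane85}. We include its short proof.

\begin{lemma}
\label{lem:chaos}
If $I\subset[-1,2]$ is a Borel set of positive measure, then $\cM_K(I)$ converges almost surely to a strictly positive limit. In particular, almost surely,
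\[
\max_{1/2\leq y\leq2}G_K(y)\geq\tfrac14\log K-O(1).
\]
\end{lemma}
\begin{proof}
The sequence $\cM_K(I)$ is a martingale whose mean is the measure of $I$. By (\ref{eq:cov}),
\[
E\cM_K(I)^2=\int_I\int_Ie^{R_K(y-y')/4}dy\,dy'\leq C\int_I\int_I|y-y'|^{-1/4}dy\,dy'<\infty .
\]
So it converges almost surely and in $L^2$, and the limit has positive mean. Changing finitely many $\zeta_k$ multiplies the integrand by a function bounded away from $0$ and $\infty$. Positivity of the limit is therefore a tail event, and has probability one. The last assertion follows by taking $I=[\frac12,2]$ and bounding the integrand by its maximum.
\end{proof}

\subsection{A lower bound for all estimators}

For $k\geq1$ take
\begin{equation}
(u_{2k-1}+\ii u_{2k})(\varphi)=\frac{e^{k^2/2}}{2\sqrt k}\,e^{\ii k\varphi}.
\label{eq:uA}
\end{equation}
Then (\ref{eq:growth}) holds, and
\[
(m_{2k-1}+\ii m_{2k})(\theta)=\frac{\rho_k}{2\sqrt k}\,e^{\ii k\mu},\qquad\rho_k=e^{k^2(1-\omega^2)/2}.
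\]
Let $K$ be the number of complete pairs of blocks among the first $n$ individuals. By Theorem \ref{thm:embed}(a), $\log K=\frac12\log\log n+O(1)$.

\subsubsection{Verification of the separation}

Let $\theta_0=(\mu_0,1)$ and $\|\theta-\theta_0\|\geq\epsilon$, and put $\delta=\mu-\mu_0$. Then
\begin{equation}
\sum_js_{j,n}(m_j(\theta)-m_j(\theta_0))^2\geq\sum_{k\leq K}\frac{|1-\rho_ke^{\ii k\delta}|^2}{4k}.
\label{eq:sepA}
\end{equation}
If $|\omega^2-1|\geq\epsilon/2$, then $|1-\rho_k|\geq1-e^{-k^2\epsilon/4}$, and the right side is at least $\frac14\log K-C_\epsilon$. Otherwise $\epsilon/2\leq|\delta|\leq2$. In that case we use $|1-\rho_ke^{\ii k\delta}|^2\geq\sin^2k\delta$ and (\ref{eq:cov}) to bound the right side of (\ref{eq:sepA}) from below by
\[
\tfrac18\{R_K(0)-R_K(2\delta)\}\geq\tfrac18\log K-C_\epsilon .
\]
Theorem \ref{thm:embed}(c) now gives $\Delta(\theta_0)\geq\frac15\cdot\frac18\cdot\frac12=\frac1{80}$.

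\subsubsection{Verification of inconsistency}

Let $\tilde\mu_n=\tilde\mu_n(X_1,\ldots,X_n)$ be any sequence of estimators. Let $I$ be the set of $\mu\in[-1,1]$ for which $\tilde\mu_n\to\mu$ in $P_{(\mu,1)}$-probability. By Theorem \ref{thm:embed}(b), $I$ is unchanged if $P_{(\mu,1)}$ is replaced by $Q_{(\mu,1)}$. It is a Borel set, because $\int\min\{1,|\tilde\mu_n-\mu|\}dQ_{(\mu,1)}$ is a Borel function of $\mu$.

Suppose that $I$ has positive measure. Choose $y_0$ such that $I_1=I\cap[-1,y_0)$ and $I_2=I\cap(y_0,1]$ both have positive measure. Let $n$ be the last index of block $2K$, and put $\zeta_k=Z_{2k-1}+\ii Z_{2k}$. Under $Q_*$ the $\zeta_k$ are distributed as in Lemma \ref{lem:chaos}, and
\[
q_n(\mu,1)=\tfrac12G_K(\mu)-\tfrac18R_K(0).
\]
Thus $\cM_K(I_l)$ is the $Q_*$-density of the mixture $\int_{I_l}Q_{(\mu,1)}d\mu$ on the first $n$ paths. This reading of chaos as the density of a randomly shifted Gaussian measure is developed by \citet{Shamov16}. It gives
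\[
\int\min\{\cM_K(I_1),\cM_K(I_2)\}dQ_*\leq\int_{I_1}Q_{(\mu,1)}(\tilde\mu_n>y_0)d\mu+\int_{I_2}Q_{(\mu,1)}(\tilde\mu_n\leq y_0)d\mu .
\]
The right side tends to zero by dominated convergence. By Lemma \ref{lem:chaos} and Fatou's lemma, the left side has a positive lower limit. This contradiction proves the following.

\begin{theorem}
\label{thm:none}
Consider the system (\ref{eq:drift})--(\ref{eq:design}) built from (\ref{eq:uA}). Then $\Delta(\mu_0,1)\geq1/80$ for every $\mu_0\in[-1,1]$. Nevertheless, for each sequence of estimators $\tilde\mu_n$, the set of $\mu_0\in[-1,1]$ such that $\tilde\mu_n\to\mu_0$ in $P_{(\mu_0,1)}$-probability has Lebesgue measure zero.
\end{theorem}

Apart from its endpoints, this segment lies in the interior of $\Omega$. The theorem also shows that the Hellinger rate in Theorem \ref{thm:main} cannot be improved, even in probability. Indeed, in this system any $\Omega$-valued estimator $\tilde\theta_n$ satisfies $\cH_n(\theta_0,\tilde\theta_n)=o_P(\log\log n)$ only on a null subset of the segment.

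\subsection{Almost sure convergence of $MLE$ to a wrong value}

We now use four blocks for each $k$. Two of them identify $\theta$. The other two carry almost no signal when $\mu<1$, but make the likelihood rough along the edge $\mu=1$. Let $\chi_0:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$. Take
\begin{equation}
(u_{4k-3}+\ii u_{4k-2})(\varphi)=\frac{e^{\ii\varphi}}{10\sqrt k},\qquad
(u_{4k-1}+\ii u_{4k})(\varphi)=\frac{e^{-\sqrt k}}{4\sqrt k}\,e^{(1+\ii)\sqrt k\varphi}\chi_0(\varphi/k).
\label{eq:uB}
\end{equation}
Again (\ref{eq:growth}) holds. With $z(\theta)=e^{\ii\mu-\omega^2/2}$ we have, uniformly on $\Omega$,
\begin{align}
(m_{4k-3}+\ii m_{4k-2})(\theta)&=\frac{z(\theta)}{10\sqrt k},\label{eq:low}\\
(m_{4k-1}+\ii m_{4k})(\theta)&=\frac{e^{-\sqrt k(1-\mu)}}{4\sqrt k}\,e^{\ii(\sqrt k\mu+k\omega^2)}+O(e^{-k}).\label{eq:high}
\end{align}
The error in (\ref{eq:high}) comes from the cut-off. By the Cauchy-Schwarz inequality it is at most
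\[
\big\{E_\theta e^{2\sqrt k\phi_1}\,P_\theta(|\phi_1|>k)\big\}^{1/2}\leq2e^{\sqrt k+2k-(k-1)^2/8}.
\]
Let $K$ now be the number of complete groups of four blocks. Again $\log K=\frac12\log\log n+O(1)$.

\subsubsection{Existence of a consistent estimator}

By Theorem \ref{thm:embed}(b), almost sure statements may be proved under $Q_{\theta_0}$. Put $B_{j,n}=Z_{j,n}-s_{j,n}m_j(\theta_0)$, and let $B_j=Z_j-m_j(\theta_0)$. The $B_j$ are $iid$ $N(0,1)$. Since $\sum_{k\geq2}1/(k\log^2k)<\infty$, Kolmogorov's strong law gives
\begin{equation}
\sum_{k\leq K}k^{-1/2}(B_{4k-3}+\ii B_{4k-2})=o(\log K)\qquad\mbox{almost surely}.
\label{eq:slln}
\end{equation}
Hence
\[
\frac{10}{R_K(0)}\sum_{k\leq K}k^{-1/2}(Z_{4k-3}+\ii Z_{4k-2})\to z(\theta_0)\qquad\mbox{almost surely}.
\]
Taking the principal logarithm yields a strongly consistent estimator of $\theta_0$. Moreover $|z(\theta)-z(\theta')|\geq c\|\theta-\theta'\|$ on $\Omega$, so (\ref{eq:low}) and Theorem \ref{thm:embed}(c) give
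\begin{equation}
\cH_n(\theta,\theta')\geq c\|\theta-\theta'\|^2\log\log n-C\qquad(\theta,\theta'\in\Omega,\ n\geq3).
\label{eq:sepB}
\end{equation}

\subsubsection{Behaviour of the $MLE$}

Suppose that $\mu_0<1$, and fix $0<\epsilon<1-\mu_0$. With $d_j=m_j(\theta)-m_j(\theta_0)$, Theorem \ref{thm:embed}(d) gives
\[
\ell_n(\theta)=\sum_j\left\{d_jB_{j,n}-\tfrac12s_{j,n}d_j^2\right\}+O(1).
\]
Here and below, error terms are almost sure and uniform in $\theta$. The reflection principle and the Borel-Cantelli lemma give $\max_n|B_{j,n}|=O(\log(j+1))$. Since $d_j=O(j^{-1/2})$, the incomplete group of blocks contributes $o(1)$.

By (\ref{eq:slln}), the blocks of type (\ref{eq:low}) contribute
\[
-\tfrac1{200}|z(\theta)-z(\theta_0)|^2\log K+o(\log K),
\]
and the coefficient of $\log K$ lies in $[-\frac1{50},0]$.

Consider next the blocks of type (\ref{eq:high}). If $\mu\leq1-\epsilon$, their coefficients $d_j$ are $O(e^{-\epsilon\sqrt k})$, so they contribute $O(1)$. If $\mu=1$, then
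\[
d_{4k-1}+\ii d_{4k}=\frac{e^{\ii\sqrt k}e^{\ii k\omega^2}}{4\sqrt k}+O(e^{-\epsilon\sqrt k}).
\]
In that case they contribute $\frac14G_K(\omega^2)-\frac1{32}\log K+O(1)$, where $G_K$ is formed from $\zeta_k=e^{-\ii\sqrt k}(B_{4k-1}+\ii B_{4k})$. Lemma \ref{lem:chaos} therefore gives
\[
\sup_{\theta\in\Omega:\,\mu\leq1-\epsilon}\ell_n(\theta)\leq o(\log K),\qquad
\sup_{\theta\in\Omega:\,\mu=1}\ell_n(\theta)\geq\Big(\frac1{16}-\frac1{32}-\frac1{50}-o(1)\Big)\log K .
\]
The last constant is positive, so $\hat\mu_n>1-\epsilon$ for all large $n$. As $\epsilon$ can be arbitrarily small, we obtain the following.

\begin{theorem}
\label{thm:wrong}
Consider the system (\ref{eq:drift})--(\ref{eq:design}) built from (\ref{eq:uB}). Then (\ref{eq:sepB}) holds, and there is an estimator that is strongly consistent at every point of $\Omega$. Nevertheless, for every $\theta_0\in\Omega$ with $\mu_0<1$, the $MLE$ satisfies $\hat\mu_n\to1$ almost surely under $P_{\theta_0}$.
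\end{theorem}

\subsection{Weak without strong consistency for a linear drift}
\label{subsec:linear}

Finally, let $b(x,\varphi)=\varphi$, $x^i=0$ and $T_i=\{(i+1)\log(i+1)\}^{-1/2}$. Take
\begin{equation}
\Omega=([-1,0]\times[1,2])\cup([-1,1]\times[2,3]),\qquad\theta_0=(0,1).
\label{eq:L}
\end{equation}
Then $\sum_{i\leq n}T_i^2\sim\log\log n$ and $\sum_iT_i^{5/2}<\infty$. The statistic $Y_i=X_i(T_i)$ is sufficient and has law $N(\mu T_i,T_i(1+\omega^2T_i))$. The formula for the Hellinger distance between normal laws gives $h^2(P_{i,\theta_0},P_{i,\theta})\geq c\{\mu^2T_i+(\omega^2-1)^2T_i^2\}$. Hence $\cH_n(\theta_0,\theta)\geq c\|\theta-\theta_0\|^2\log\log n$.

Put $e_i=Y_i/\sqrt{T_i(1+T_i)}$, which is standard normal under $\theta_0$, and $\delta_i=(\omega^2-1)T_i/(1+T_i)$. Then
\[
\log\Lambda_i(\theta)=\frac{\mu Y_i-\mu^2T_i/2}{1+\omega^2T_i}+\frac{e_i^2\delta_i}{2(1+\delta_i)}-\frac12\log(1+\delta_i).
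\]
The last two terms sum to $\frac12(\delta_i-\delta_i^2)(e_i^2-1)-\frac14\delta_i^2+O(T_i^3(1+e_i^2))$. By Kolmogorov's strong law, $\sum_{i\leq n}\{T_i/(1+T_i)\}^l(e_i^2-1)=o(\log\log n)$ almost surely for $l=1,2$. Also $\sum T_iY_i$ and $\sum T_i^2|Y_i|$ converge almost surely. Writing $U_n=\sum_{i\leq n}Y_i$ and $V_n=\sum_{i\leq n}T_i$, we obtain, almost surely and uniformly on $\Omega$,
\begin{equation}
\ell_n(\theta)=\mu U_n-\tfrac12\mu^2V_n(1+o(1))-\tfrac14(\omega^2-1)^2\log\log n+o(\log\log n).
\label{eq:linear}
\end{equation}
Now $\mu U_n\leq U_n^2/V_n+\mu^2V_n/4$ and $U_n^2/V_n=O_P(1)$. So $\ell_n(\hat\theta_n)\geq0$ forces $\hat\theta_n\to\theta_0$ in probability.

On the other hand, $U_n$ is a Gaussian random walk with bounded step variances and total variance $V_n(1+o(1))$, and $\log\log V_n\sim\log\log n$. By the law of the iterated logarithm, almost surely $U_n\sim\sqrt{2V_n\log\log n}$ along some subsequence. Every point of $\Omega$ with $\omega^2<2$ has $\mu\leq0$. Along this subsequence, (\ref{eq:linear}) gives $\ell_n\leq o(\log\log n)$ uniformly over such points, whereas $\ell_n(U_n/V_n,2)=(\frac34+o(1))\log\log n$. This proves the last result.

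\begin{theorem}
\label{thm:linear}
In the above linear system, with $\Omega$ and $\theta_0$ as in (\ref{eq:L}), we have $\cH_n(\theta_0,\theta)\geq c\|\theta-\theta_0\|^2\log\log n$ for $n\geq3$, and $\hat\theta_n\to\theta_0$ in probability. However, almost surely $\hat\omega_n^2\geq2$ for infinitely many $n$.
\end{theorem}

\section{Summary and conclusion}
\label{sec:conclusion}

Under (A1) and (A2), the non-$iid$ consistency theorem of \citet{MB16} extends to general drifts and designs, holds almost surely, and needs separation of order only $\log\log n$. Theorem \ref{thm:none} shows that no smaller order suffices over this class of models, whichever estimator is used. Theorem \ref{thm:wrong} shows that at this order the $MLE$ can fail at every interior parameter value while another estimator succeeds.

We have determined the order of the threshold but not its constant. For $p=2$, our bounds on the critical value of $\Delta$ are $1/80$ and $5760$. The first two examples use drifts that are nonlinear in the random effect, and the linear example uses a boundary point of a non-convex set. We make no claim that the iterated logarithm is needed for linear drifts at interior points. In all three examples $T_i\to0$ and the average Fisher information tends to zero, so they do not contradict the results of \citet{MB16}.

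\section*{Appendix}

\begin{proof}[Proof of Theorem \ref{thm:approx}]
Put $a(\eta)=e^{A(\eta)}$, $w(\eta,\varphi)=e^{\eta^T\bt(\varphi)}/a(\eta)$ and $\bar w=\sup_{\eta\in\cE}w(\eta,\cdot)$. Then $\Lambda_i(\eta)=E[w(\eta,\phi_i)|X_i]$.

Choose $\delta>0$ such that all points within $|\cdot|_\infty$-distance $2\delta$ of $\cE$ are interior to $\{A<\infty\}$. If $\eta_1\in\cE$ and $|\eta-\eta_1|_\infty\leq\delta$, then
\[
e^{\eta^T\bt+\delta|\bt|_1}\leq\sum_{s\in\{-1,1\}^p}e^{(\eta_1+2\delta s)^T\bt}.
\]
A finite cover of $\cE$ therefore gives $\int\bar we^{\delta|\bt|_1}d\nu<\infty$. Dominated convergence shows that $\Lambda_i$ is almost surely continuous. Also, there is a constant $C_0$ such that $R=C_0L$ satisfies $\int\bar w1_{\{|\bt|_1>R\}}d\nu\leq N^{-5}$ for large $N$. Define
\[
\Lambda_i^R(\eta)=E\big[w(\eta,\phi_i)1_{\{|\bt(\phi_i)|_1\leq R\}}\big|X_i\big],\qquad
\varrho_i=E\big[\bar w(\phi_i)1_{\{|\bt(\phi_i)|_1>R\}}\big|X_i\big],
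\]
and $f_i^R=\log\{(1+\Lambda_i^R)/2\}$. Then $E\varrho_i\leq N^{-5}$, and on $\cE$,
\[
0\leq f_i-f_i^R\leq\log(1+\varrho_i)\leq\sqrt{\varrho_i}.
\]

Cover $\cE$ by at most $CL^p$ cubes of half-side $1/(4R)$ with centres in $\cE$. Fix one, with centre $\eta_1$, and consider the polydisc $\{z\in\mathbb C^p:|z-\eta_1|_\infty\leq1/(2R)\}$. The function $a$ is holomorphic in a complex neighbourhood of $\cE$ and positive on $\cE$. So $a(z)/a(\eta_1)=1+O(1/R)$ on the polydisc, uniformly in $\eta_1$. Thus, for large $N$ and $|\bt(\varphi)|_1\leq R$,
\[
w(z,\varphi)=w(\eta_1,\varphi)e^{u}\qquad\mbox{with }|u|\leq\tfrac12+O(1/R)\leq1 .
\]
This number has positive real part and modulus at most $e^{CR}$. Hence $\Lambda_i^R$ extends holomorphically to the polydisc, with $\mathrm{Re}\,\Lambda_i^R\geq0$ and $|\Lambda_i^R|\leq e^{CR}$. Using the principal logarithm, $f_i^R$ is holomorphic there and $|f_i^R|\leq CL$, whatever the conditional law of $\phi_i$ given $X_i$.

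Put $y=2R(\eta-\eta_1)$, so that $|y|_\infty\leq1/2$ on the cube. Let $\psi(\eta)$ list the $D\leq k^p$ monomials in $y$ of total degree less than $k$. Then $\|\psi\|^2\leq(4/3)^p$ on the cube. Let $\xi_i$ list the corresponding Taylor coefficients of $f_i^R$, which are real. By Cauchy's estimates each is at most $CL$ in absolute value, so $\|\xi_i\|\leq N$ for large $N$. Cauchy's estimates on the disc $\{\eta_1+s(\eta-\eta_1):s\in\mathbb C,\ |s|\leq2\}$ bound the homogeneous Taylor term of degree $l$ by $CL2^{-l}$. Therefore
\[
|f_i^R(\eta)-\psi(\eta)^T\xi_i|\leq CL2^{1-k}\leq N^{-3}
\]
for large $N$, because $5\log2>3$. The theorem follows with $\varepsilon_i=\sqrt{\varrho_i}+N^{-3}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:embed}]
For $n$ in block $j\geq2$ we have $n_{j-1}\leq n\leq jn_j$, which gives (a). From (\ref{eq:design}),
\[
\sum_iT_i^{3/2}=\sum_jn_j\tau_j^{3/2}\leq\sum_ja_j<\infty,\qquad\sum_j\sqrt{n_j}\,\tau_j\leq\sum_ja_j^2<\infty .
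\]

Let $i$ belong to block $j$. Put $\beta=a_ju_j(\phi_i)$ and $\bar\beta=E_\theta\beta=a_jm_j(\theta)$, both of which lie in $[-1,1]$. On the interval $I_j=[0.9\cdot2^{-j},1.1\cdot2^{-j}]$ the drift equals $\beta$. We have $\tau_j\leq2^{-j}/20$ and $\tau_j^{1/2}\leq4^{-j}$. So a Brownian motion started at $2^{-j}$, with any constant drift in $[-1,1]$, leaves $I_j$ before time $\tau_j$ with probability at most
\[
2\exp\{-4^{-j}/(800\tau_j)\}\leq2\exp\{-\tau_j^{-1/2}/800\}\leq C\tau_j^2 .
\]

Let $P'_{i,\theta}$ be the law of $x^i+\beta t+W_i(t)$ on $[0,T_i]$. This process coincides with $X_i$ until it leaves $I_j$. Since $h^2$ is at most twice the total variation distance, $h^2(P_{i,\theta},P'_{i,\theta})\leq CT_i^2$. Next, let $\beta'$ be an independent copy of $\beta$. Bounding $h^2$ by the chi-squared divergence gives
\[
h^2(P'_{i,\theta},Q_{i,\theta})\leq E_\theta\exp\{T_i(\beta-\bar\beta)(\beta'-\bar\beta)\}-1\leq CT_i^2,
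\]
since the linear term has mean zero. Hence $\sum_ih^2(P_{i,\theta},Q_{i,\theta})\leq C$, uniformly in $\theta$. By Girsanov's theorem, $P_{i,\theta}$ and $Q_{i,\theta}$ are equivalent. Kakutani's theorem now gives (b).

For (c), put $y=(m_j(\theta)-m_j(\theta'))^2/n_j$, so that $y\leq4T_i\leq1$. Then
\[
h^2(Q_{i,\theta},Q_{i,\theta'})=2(1-e^{-y/8})\geq y/5 .
\]
Sum over $i\leq n$, and apply the triangle inequality for $h$ together with Minkowski's inequality.

By (b), it suffices to prove (d) under $Q_{\theta_0}$. By the Borel-Cantelli lemma, only finitely many paths leave their interval $I_j$. Each of these contributes a continuous, hence bounded, function of $\theta$. For any other path, $|Y_i|\leq1$ and the density of $P_{i,\theta}$ with respect to Wiener measure is $\lambda_i(\theta)=E_\theta\exp(\beta Y_i-\beta^2T_i/2)$, where the expectation is over $\beta$ only. Taylor's formula gives, uniformly in $\theta$,
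\begin{align*}
\log\lambda_i(\theta)-\big(\bar\beta Y_i-\tfrac12\bar\beta^2T_i\big)
&=\log E_\theta\exp\big\{(\beta-\bar\beta)(Y_i-\bar\beta T_i)-\tfrac12(\beta-\bar\beta)^2T_i\big\}\\
&=\tfrac12\mathrm{Var}_\theta(\beta)(Y_i^2-T_i)+O\big(|Y_i|^3+T_i^{3/2}\big).
\end{align*}
The terms $\bar\beta Y_i-\frac12\bar\beta^2T_i$, $i\leq n$, add up to $q_n(\theta)$. The remainders are almost surely summable, since $E|Y_i|^3\leq CT_i^{3/2}$.

It remains to control the variance terms. The factor $\mathrm{Var}_\theta(\beta)\leq1$ is constant within each block. Under $Q_{\theta_0}$, the variables $Y_i^2-T_i$ are independent, with mean and variance both $O(T_i^2)$. By Doob's inequality, their largest absolute partial sum within block $j$ has expectation at most $C(n_j\tau_j^2+\sqrt{n_j}\,\tau_j)$, which is summable in $j$. Therefore
\[
\sup_n\sup_{\theta\in\Omega}\Big|\sum_{i\leq n}\log\lambda_i(\theta)-q_n(\theta)\Big|<\infty\qquad\mbox{almost surely}.
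\]
Since $\Lambda_i(\theta)=\lambda_i(\theta)/\lambda_i(\theta_0)$, this proves (d).
\end{proof}

\end{document}
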